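\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Leak}{Leak}

\title{Approximating Multiband Signals with Convex Subbands: Two-Sided Bounds Uniform in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many atoms are needed to represent a tensor of uniform samples of a $d$-dimensional multiband signal with convex subbands. For rectangles and parallelograms, Li, Huang, Liu and Wang showed that the answer is close to the product $\tau$ of the number of samples and the volume of the band. We show that the deviation from $\tau$ is governed by one explicit integral $D$ of the distances to the subband boundaries along the coordinate axes. Suppose that the grid resolves each subband, in a sense specified by the same integral. Then $O(D)$ eigenvalues of the covariance lie in $[\epsilon,1-\epsilon]$, and a dictionary of $\tau+O(D)$ rank-one tensors has mean squared error $O(\epsilon D)$. The constants are absolute: they do not depend on the dimension, the grid, the subbands or $\epsilon$. If the subbands are also separated and $\epsilon$ is small enough, both occurrences of $O(D)$ are of the exact order. The lower constant and the range of $\epsilon$ depend only on the separation. As an application we find, for one cubic subband in growing dimension and small fixed $\epsilon$, the time-bandwidth product per axis at which clustering sets in. It has order $d\log d$ for an axis-parallel cube and $d^{3/2}$ for a cube rotated by a Hadamard matrix.
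\end{abstract}

\begin{IEEEkeywords}
Multi-dimensional signals, multiband signals, eigenvalues, convex bodies, dimension-free bounds
\end{IEEEkeywords}

\section{Introduction}

Compression, denoising and reconstruction all become easier when a class of signals lies near the span of a small dictionary. Multiband signals, whose spectra are confined to finitely many subbands, form such a class. For a flat power spectrum, the best dictionary in mean squared error (MSE) consists of the leading eigenvectors of a time- and band-limiting operator. Its size is therefore decided by the distribution of the eigenvalues.

In one dimension this distribution is well understood. For one band the eigenvectors are the discrete prolate spheroidal sequences (DPSSs) \cite{slepian}, and for several bands one may merge modulated DPSSs \cite{dw,zw}. The number of eigenvalues near $1$ is close to the time-bandwidth product, and only logarithmically many eigenvalues are far from both $0$ and $1$ \cite{krd,ghm}.

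Li, Huang, Liu and Wang \cite{li} carried this picture to two-dimensional signals whose subbands are rectangles or parallelograms. Stronger estimates are now available for related operators in every fixed dimension \cite{im,mrs,kdl,ahim,az}. Their constants depend on the dimension. They consequently do not tell us how long each axis of a tensor with many axes must be before the eigenvalues cluster, or how the answer depends on the shape and orientation of the subbands.

This paper treats rectangular sampling grids and arbitrary convex subbands. Let $\tau$ be the number of samples times the volume of the band. In Section~\ref{sec:model} we define an explicit geometric quantity $D$, a resolution condition and a separation condition. Our contributions are the following.
\begin{itemize}
\item For resolved subbands, at most $\tau+CD$ eigenvalues exceed $\epsilon$, and at least $\tau-CD$ are as large as $1-\epsilon$, with an absolute constant $C$. If the subbands are also separated and $\epsilon$ is small, both inequalities can be reversed with a constant that depends only on the separation.
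\item For resolved subbands, we construct a dictionary of at most $\tau+CD$ rank-one tensors with MSE at most $2C\epsilon D$. For separated subbands and small $\epsilon$, every dictionary with this accuracy exceeds $\tau$ by a multiple of $D$.
\item For one subband in $(-\frac14,\frac14)^d$ and small $\epsilon$, we obtain a necessary and sufficient condition for clustering when the dimension, the grid and the subband all vary. It shows that rotating a cubic subband can change the required grid length by an unbounded factor.
\end{itemize}

For a fixed band in a fixed dimension, our upper bound has the order already known for the continuous operator \cite{kdl,ahim}. The new content is a bound that is correct from both sides, band by band, uniformly in the dimension and the shapes. We have not optimized the constants, and those produced by the proof are far too large for numerical use.

Several ingredients come from earlier work. Counting eigenvalues with a multiscale family of wave packets is the method of Israel \cite{israel} and of \cite{im,mrs}. A smoothing order proportional to $\log(1/\epsilon)$ is used in \cite{ahim}. Our atoms adapt the Fourier-side construction of Meyer's wavelets and the folding of Coifman and Meyer \cite{daub,cm}, and our windows start from Daubechies' flat polynomials and spectral factorization \cite{daub}. The lower bound builds on the matrix Szeg\H{o} theorem \cite{wm}. The dimension is kept out of the constants by the Brunn--Minkowski theory \cite{schneider} and a concentration inequality of Boucheron, Lugosi and Massart \cite{blm}.

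Section~\ref{sec:pre} reviews the known bounds, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the results. The proofs are collected in the appendices.

We write $|\cdot|$ for volume or cardinality, $e_i$ for coordinate vectors, $x_+=\max(x,0)$ and $\ii=\sqrt{-1}$. The torus $\T^d=\R^d/\Z^d$ is identified with $[-\frac12,\frac12)^d$, and $\hat y(f)=\sum_n y[n]e^{-2\pi\ii\langle f,n\rangle}$. Logarithms are natural. A convex body is a compact convex set with nonempty interior. In the proofs, $C$ is an absolute constant that may change from line to line.

\section{Preliminaries on Known Eigenvalue Bounds}\label{sec:pre}

\subsection{1-D Multiband Signal}
For $N$ samples and $J$ intervals, Gomez, Huber and Mayeli \cite[Theorem 1.2]{ghm} bound the number of eigenvalues in $(\epsilon,1-\epsilon)$ by
\[
2J\left\lceil \frac{\log(4N)}{\pi^2}\log\frac{4}{\epsilon(1-\epsilon)}\right\rceil .
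\]
The case $J=1$ is due to Karnik, Romberg and Davenport \cite{krd}.

\subsection{Cubic and Parallelepipedic Subbands}
The result that we improve is the following.
\begin{theorem}[{\cite[Theorems 5 and 10]{li}}]\label{thm:li}
On an $M\times N$ grid, let the band be a union of $J$ disjoint rectangles or parallelograms, and let $0<\epsilon<\frac12$. The number of eigenvalues in $[\epsilon,1-\epsilon]$ is
\[
O\!\left(\frac{JM\log N+JN\log M}{\epsilon(1-\epsilon)}\right).
\]
\end{theorem}
For axis-parallel rectangles, \cite[Theorems 6--9]{li} also give exponential clustering and compare the leading eigenspace with outer products of modulated DPSSs. Product bands in higher dimensions are studied in \cite{gjmp}.

\subsection{General Subbands}
In the continuous setting one dilates one of two fixed domains by a factor $R$. For fixed $\epsilon$ and regular domains, two-term asymptotics are due to Landau and Widom \cite{lw} and Sobolev \cite{sobolev}. Kulikov and Dam Larsen \cite{kdl} proved the upper bound
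\begin{equation}\label{eq:known}
O\!\left(R^{d-1}\log\frac1\epsilon\,\Big(1+\log_+\frac{R}{\log(1/\epsilon)}\Big)\right),\qquad \log\frac1\epsilon=O(R),
\end{equation}
when one domain is a finite union of parallelepipeds and the boundary of the other has finite upper Minkowski content. They proved a matching lower bound for two boxes when $\epsilon$ is below a negative power of $R$. Azimifard, Hughes, Israel and Mayeli \cite{ahim} extended \eqref{eq:known} to two domains with such boundaries. The constants depend on $d$ and on the domains, and the explicit constant in \cite{az} contains the factor $200^d$.

The bounds of Israel and Mayeli \cite{im} are uniform over coordinate-wise symmetric convex bodies in the unit ball, with constants depending on $d$ and higher powers of the logarithm. Marceca, Romero and Speckbacher \cite{mrs} treat the discrete operator on general domains, with a power of the logarithm that grows with $d$.

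\section{Multi-dimensional Multiband Signal}\label{sec:model}

Let $d\ge1$ and $\cN=\prod_{i=1}^d\{0,\dots,N_i-1\}$. Throughout, the band is $\W=K_1\cup\dots\cup K_J$, where the subbands $K_j\subset[-\frac12,\frac12]^d$ are convex bodies with disjoint interiors. For a bounded function $w$ on $\T^d$ put
\[
\bm T(w)[m,n]=\int_{\T^d}w(f)e^{2\pi\ii\langle f,m-n\rangle}\dd f,\qquad m,n\in\cN .
\]
Let $\bm x$ be the restriction to $\cN$ of a centered stationary field with power spectrum $1_\W$. Its covariance is the time- and band-limiting operator $\bm B=\bm T(1_\W)$. The eigenvalues $\lambda_p$ of $\bm B$ lie in $[0,1]$, and their sum is
\[
\tau=|\cN|\,|\W| .
\]
For $0<\epsilon<\frac12$ we set
\[
L=\log(e/\epsilon),\qquad n_+=\#\{p:\lambda_p>\epsilon\},\qquad n_-=\#\{p:\lambda_p\ge1-\epsilon\}.
\]

For a point $f$ in the interior of a subband $K$, let $\rho_i(f)=\max\{t:f\pm te_i\in K\}$ be its distance to $\partial K$ along the $i$-th axis. Define
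\begin{equation}\label{eq:D}
\Gamma(K)=\frac1{|K|}\int_K\min\Big\{1,\ \sum_{i=1}^d\frac{L}{N_i\,\rho_i(f)}\Big\}\dd f,
\qquad
D=|\cN|\sum_{j=1}^J|K_j|\,\Gamma(K_j).
\end{equation}
Both quantities depend on the grid and on $\epsilon$, and $D\le\tau$. We shall use two conditions.
\begin{itemize}
\item The band is \emph{resolved} if $\Gamma(K_j)\le\frac12$ for every $j$.
\item Let $0<\kappa\le1$, and let $K_j^\kappa$ be the set obtained by prolonging every axis-parallel chord of $K_j$, at both ends, by $\kappa$ times its length. The band is \emph{$\kappa$-separated} if the sets $K_j^\kappa$ are pairwise disjoint subsets of $(-\frac12,\frac12)^d$.
\end{itemize}
Pairwise disjoint subbands in the open cube are $\kappa$-separated for some $\kappa$. A single subband in $(-\frac14,\frac14)^d$ is $\frac12$-separated, whatever its shape and dimension.

The size of $\Gamma(K)$ can be estimated from the mean chord lengths $\ell_i=|K|/|\pi_iK|$. Here $|\pi_iK|$ is the $(d-1)$-dimensional volume of the projection of $K$ along $e_i$, taken to be $1$ if $d=1$. Put $\varphi(x)=\int_0^1\min(1,x/u)\dd u$. This function is concave and nondecreasing, and equals $x\log(e/x)$ for $0<x\le1$.

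\begin{lemma}\label{lem:size}
Let $K$ be a subband and $\sigma=\sum_i1/(N_i\ell_i)$. Then
\[
e^{-1}\varphi(2L\sigma)\le\Gamma(K)\le\sum_{i=1}^d\varphi\Big(\frac{2L}{N_i\ell_i}\Big).
\]
If $\Gamma(K)\le\frac12$, then $L\sigma\le\Gamma(K)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{ap:size}.
\end{proof}

\section{Main Result}\label{sec:main}

We first state the eigenvalue bounds, then the corresponding results on dictionaries, and finally the consequences for cubes and parallelepipeds.

\subsection{Eigenvalues for Multiband Signals with Convex Subbands}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$, and for each $\kappa\in(0,1]$ there are $c_\kappa,\epsilon_\kappa>0$ depending only on $\kappa$, such that the following holds for every $d$, every grid $\cN$, every band $\W$ as in Section~\ref{sec:model} and every $\epsilon\in(0,\frac12)$.

1. We have $\tau-n_-\le CD$. If the band is resolved, then also $n_+-\tau\le CD$ and
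\[
\#\{p:\epsilon\le\lambda_p\le1-\epsilon\}\le2CD .
\]

2. Let the band be $\kappa$-separated and $\epsilon\le\epsilon_\kappa$. Then $\tau-n_-\ge c_\kappa D$. If the band is resolved, then also $n_+-\tau\ge c_\kappa D$ and
\[
\#\{p:\epsilon<\lambda_p<1-\epsilon\}\ge2c_\kappa D .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{ap:main}.
\end{proof}

Neither condition can simply be dropped. If the subbands tile the cube, then $\bm B=\bm I$ and $n_\pm=\tau$, although $D>0$. On a one-point grid with $\epsilon<|\W|\ll1$ we have $n_+=1$, whereas $D\le\tau=|\W|$.

\subsection{Approximation of Multiband Signals with Convex Subbands}

For a finite dictionary $\Psi\subset\mathbb C^{\cN}$, let $\bm P_\Psi$ be the orthogonal projection onto its span, and put
\[
\MSE(\Psi)=\E\|\bm x-\bm P_\Psi\bm x\|_F^2=\tr\big((\bm I-\bm P_\Psi)\bm B\big),\qquad
\Leak(\Psi)=\tr\big(\bm P_\Psi(\bm I-\bm B)\big).
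\]
For orthonormal $\Psi$, the second quantity is the total energy of the atoms outside $\W$. A rank-one tensor is an outer product of $d$ vectors.

\begin{theorem}\label{thm:dict}
There is an absolute constant $C$ with the following property. For every grid, band and $\epsilon\in(0,\frac12)$, there is an orthonormal set $\Psi^-$ of rank-one tensors with
\begin{equation}\label{eq:inner}
|\Psi^-|-\epsilon^{-1}\Leak(\Psi^-)\ge\tau-CD .
\end{equation}
If the band is resolved, there is a dictionary $\Psi^+$ of rank-one tensors with
\begin{equation}\label{eq:outer}
|\Psi^+|+\epsilon^{-1}\MSE(\Psi^+)\le\tau+CD .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{ap:dict}.
\end{proof}

The construction is randomized and does not diagonalize $\bm B$. Its atoms are windowed exponentials. Every dictionary satisfies $|\Psi|+\MSE(\Psi)\ge\tau$, and every orthonormal one satisfies $|\Psi|-\Leak(\Psi)\le\tau$. Hence \eqref{eq:inner} and \eqref{eq:outer} imply, respectively,
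\begin{equation}\label{eq:small}
\Leak(\Psi^-)\le2C\epsilon D,\qquad \MSE(\Psi^+)\le2C\epsilon D .
\end{equation}
These bounds control subspace angles as in \cite[Theorems 8 and 9]{li}. Let $\Phi$ be the set of eigen-tensors with $\lambda_p\ge\frac12$. Since $\bm P_\Phi\preceq2\bm B$ and $\bm I-\bm P_\Phi\preceq2(\bm I-\bm B)$, a resolved band satisfies
\[
\|(\bm I-\bm P_\Phi)\bm P_{\Psi^-}\|_F^2\le4C\epsilon D,\qquad
\|(\bm I-\bm P_{\Psi^+})\bm P_\Phi\|_F^2\le4C\epsilon D .
\]

The next theorem is a converse for arbitrary atoms.

\begin{theorem}\label{thm:conv}
For each $\kappa\in(0,1]$ there are $c'_\kappa,\epsilon'_\kappa>0$ such that the following holds for every grid, every $\kappa$-separated band and every $\epsilon\le\epsilon'_\kappa$. Each dictionary $\Psi$ satisfies
\[
|\Psi|+\epsilon^{-1/2}\MSE(\Psi)\ge\tau+c'_\kappa D,
\]
and each orthonormal dictionary satisfies
\[
|\Psi|-\epsilon^{-1/2}\Leak(\Psi)\le\tau-c'_\kappa D .
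\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{ap:conv}.
\end{proof}

Under these hypotheses, a dictionary with the accuracy in \eqref{eq:small} has at least $\tau+(c'_\kappa-2C\sqrt\epsilon)D$ atoms.

\subsection{Eigenvalues for Cubic and Parallelepipedic Subbands}

Fix a planar band with convex subbands, for instance parallelograms, and take an $M\times N$ grid. By Lemma~\ref{lem:size} there is $c_\W>0$ such that, for $L\le c_\W\min(M,N)$, the band is resolved and
\[
D\asymp L\Big(M\log\frac NL+N\log\frac ML\Big),
\]
with constants depending on $\W$. For larger $L$ the total number $MN$ of eigenvalues is $O(L\max(M,N))$. For each such band, Theorem~\ref{thm:main} therefore replaces the factor $1/(\epsilon(1-\epsilon))$ in Theorem~\ref{thm:li} by $\log(e/\epsilon)$. Taking $L$ to be a small multiple of $\min(M,N)$ makes $D/\tau$ as small as we please. This extends the exponential clustering of \cite{li} from rectangles to convex subbands, and gives exponentially small subspace angles for the dictionaries $\Psi^\pm$.

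Because the constants are uniform, we may also let the dimension grow.

\begin{corollary}\label{cor:high}
Consider a sequence of problems with one subband $K\subset(-\frac14,\frac14)^d$ and $\epsilon\le\epsilon_{1/2}$, in which $d$, $\cN$, $K$ and $\epsilon$ may all vary. Say that the eigenvalues cluster if $n_+/\tau\to1$ and $n_-/\tau\to1$. They cluster if and only if $\Gamma(K)\to0$.

Suppose in addition that $d\to\infty$, that all $N_i$ equal $N$, and that $K$ is a cube of side $W$.

1. If $K$ is axis-parallel, the eigenvalues cluster if and only if $NW/(L\,d\log d)\to\infty$.

2. If all entries of the unit facet normals of $K$ are $\pm d^{-1/2}$, the eigenvalues cluster if and only if $NW/(L\,d^{3/2})\to\infty$.
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{ap:high}.
\end{proof}

Cubes of the second kind exist whenever there is a Hadamard matrix of order $d$, for example when $d$ is a power of two.

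\section{Conclusion}

For resolved and separated convex subbands and small $\epsilon$, the integral $D$ gives the order of both the transition region and the number of atoms needed beyond $\tau$. The upper constants are absolute, the lower ones depend only on the separation, and rank-one atoms attain the optimal order. We have not determined the best constants, and we have not treated sampling sets other than boxes.

\appendices

\section{Proof of Lemma~\ref{lem:size}}\label{ap:size}

We begin with facts from convex geometry that are also needed later. Let $K$ and $Z=-Z$ be convex bodies with support functions $h_K$ and $h_Z$, and let $\nu$ denote the outer unit normal of $K$. Put
\[
G_K(Z)=\frac1{|K|}\int_{\partial K}h_Z(\nu),\qquad K\ominus Z=\{x:x+Z\subset K\}.
\]
The set $K(t)=\{x:\langle v,x\rangle\le h_K(v)+th_Z(v)\text{ for all }v\}$ equals $K+tZ$ for $t\ge0$ and $K\ominus|t|Z$ for $t<0$. Its volume is log-concave in $t$ by the Brunn--Minkowski inequality. By Aleksandrov's variational lemma, the volume is differentiable at $t=0$ with derivative $\int_{\partial K}h_Z(\nu)$. This integral is $d$ times a mixed volume, so it is monotone in $K$. These three facts are in \cite[Sections 5.1, 7.1 and 7.5]{schneider}. They give
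\begin{equation}\label{eq:BM}
|K(t)|\le|K|e^{tG_K(Z)}\ \ (t\in\R),\qquad
G_{K+Z}(Z)\le G_K(Z),\qquad
|K\ominus Z|\ge|K|\big(1-G_K(Z)\big).
\end{equation}
The first inequality is the tangent bound for $\log|K(t)|$ at $0$, and the second compares its slopes at $1$ and $0$. For the third, note that $K(t-s)=K(t)\ominus sZ$ when $t\le0\le s$. The left derivative of $|K(t)|$ at such $t$ is thus at most $|K|G_K(Z)$. We integrate this bound, using that $|K(t)|$ is continuous, and locally Lipschitz where it is positive.

We shall also use Cauchy's projection formula $|K|^{-1}\int_{\partial K}|\nu_i|=2/\ell_i$.

On the interior of $K$, and for $v\in\R^d$, define
\[
H(f)=\Big(\sum_i\frac1{N_i\rho_i(f)}\Big)^{-1},\qquad s(v)=\sum_i\frac{|v_i|}{N_i}.
\]
Thus $\Gamma(K)$ is the mean of $\min(1,L/H)$ over $K$. Since $f\pm\rho_i(f)e_i\in K$, we have $\rho_i(f)|v_i|\le h_K(v)-\langle v,f\rangle$. Dividing by $N_i\rho_i(f)$ and summing gives
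\begin{equation}\label{eq:support}
H(f)\,s(v)\le h_K(v)-\langle v,f\rangle .
\end{equation}
The function $s$ is the support function of $Z=\prod_i[-1/N_i,1/N_i]$, and $G_K(Z)=2\sigma$. Hence $\{H\ge t\}\subset K\ominus tZ$, and \eqref{eq:BM} yields
\[
V(t):=|\{H\ge t\}|/|K|\le e^{-2\sigma t}\qquad(t\ge0).
\]
So $2\sigma H$ is stochastically dominated by a standard exponential variable, and
\[
\Gamma(K)\ge\int_0^1\min(1,2L\sigma/u)\,e^{-u}\dd u\ge e^{-1}\varphi(2L\sigma).
\]
Moreover $1-\Gamma(K)\le V(L)\le e^{-2L\sigma}$. Since $-\log(1-\Gamma)\le2\Gamma$ for $\Gamma\le\frac12$, the last assertion of the lemma follows.

On a chord of length $\ell$ parallel to $e_i$, the mean of $\min(1,L/(N_i\rho_i))$ is $\varphi(2L/(N_i\ell))$. The mean of $1/\ell$ over $K$ is $1/\ell_i$. Jensen's inequality and the subadditivity of $\min(1,\cdot)$ give the upper bound.

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

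We deduce the theorem from Theorems~\ref{thm:dict} and~\ref{thm:conv}, whose proofs do not use it. Let $\bm T\succeq0$ have eigenvalues $\mu_p$ and orthonormal eigenvectors $\phi_p$. For an orthogonal projection $\bm P$ and $t>0$,
\begin{equation}\label{eq:fan}
\tr\bm P+t^{-1}\tr\big((\bm I-\bm P)\bm T\big)
=\sum_p\Big(\|\bm P\phi_p\|^2+(1-\|\bm P\phi_p\|^2)\frac{\mu_p}t\Big)
\ge\sum_p\min\Big(1,\frac{\mu_p}t\Big).
\end{equation}
Equality holds for the spectral projection onto $\{\mu_p>t\}$, and also for that onto $\{\mu_p\ge t\}$.

Let $\Phi^+$ and $\Phi^-$ be the sets of eigen-tensors counted by $n_+$ and $n_-$. Apply \eqref{eq:fan} with $t=\epsilon$ to $(\bm T,\bm P)=(\bm I-\bm B,\bm I-\bm P_{\Psi^-})$. It shows that $\Phi^-$ satisfies \eqref{eq:inner}. For a resolved band, the choice $(\bm B,\bm P_{\Psi^+})$ shows that $\Phi^+$ satisfies \eqref{eq:outer}. The same holds if the eigenvalues equal to $1-\epsilon$ are removed from $\Phi^-$ and those equal to $\epsilon$ are added to $\Phi^+$. This proves part~1.

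It also shows that $\Phi^-$, and $\Phi^+$ in the resolved case, satisfy \eqref{eq:small}. Theorem~\ref{thm:conv} then bounds $\tau-n_-$, and $n_+-\tau$ in the resolved case, from below by $(c'_\kappa-2C\sqrt\epsilon)D$. Part~2 follows with $c_\kappa=c'_\kappa/2$ and $\epsilon_\kappa=\min\{\epsilon'_\kappa,(c'_\kappa/4C)^2\}$.

\section{Proof of Theorem~\ref{thm:dict}}\label{ap:dict}

Let $m$ be the least even integer with $m\ge L$, so that $2\le m\le3L$.

\subsection{A Pair of Windows}

\begin{lemma}\label{lem:ramp}
There are complex-valued $\alpha,\beta\in C^m(\R)$ with $|\alpha|^2+|\beta|^2=1$, such that $(\alpha,\beta)=(0,1)$ on $(-\infty,-\frac13]$, $(\alpha,\beta)=(1,0)$ on $[\frac13,\infty)$, and
\[
\|\alpha^{(k)}\|_{L^2}+\|\beta^{(k)}\|_{L^2}\le(Cm^{2/3}k^{1/3})^k,\qquad1\le k\le m .
\]
\end{lemma}
\begin{proof}
Let $F(z)=c_m\int_{-1}^z(1-u^2)^m\dd u$, normalized by $F(1)=1$. Bernoulli's inequality on $|u|\le m^{-1/2}$ gives $c_m\le\sqrt m$. We have $1-F(z)=F(-z)$, and $F$ is increasing on $\R$ because $m$ is even. Therefore
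\[
R(z)=\frac{2F(z)F(-z)}{1-z^2}
\]
is an even polynomial of degree $4m$ that is nonnegative on $\R$ and has zeros of order $m$ at $\pm1$.

Let $x\in[-1,1]$ and $\zeta\in\mathbb C$. Then $|1-(x+\zeta)^2|\le1-x^2+2|x||\zeta|+|\zeta|^2\le1+2|\zeta|^2$. Using $\log(1+2t^2)\le3t^{3/2}$, we get
\[
|F(x+\zeta)|\le1+\sqrt m|\zeta|(1+2|\zeta|^2)^m\le2(1+2|\zeta|^2)^{2m}\le2e^{6m|\zeta|^{3/2}} .
\]
It follows that
\begin{equation}\label{eq:R}
|R(x+\zeta)|\le24e^{12m|\zeta|^{3/2}} .
\end{equation}
This is immediate if $z=x+\zeta$ has $|1-z^2|\ge\frac13$. Otherwise we may assume by symmetry that $|1+z|<\frac13$. On that disc $|F'|\le\sqrt m(7/9)^m\le1$, so $|F(z)|\le|1+z|$ and $|R(z)|\le2$.

Write $R(z)=c^2\prod_{l=1}^{2m}(z-z_l)(z-\bar z_l)$ with $c>0$. Choose $z_l'\in\{z_l,\bar z_l\}$ by independent fair coins, and put $g(z)=c\prod_l(z-z_l')$. Then $|g|^2=R$ on $\R$, and $g$ has zeros of order $m/2$ at $\pm1$. Let $\varpi$ be the probability measure on $\mathbb C$ with density $\pi^{-1}(1+|\omega|^2)^{-2}$. Averaging over circles gives
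\[
\int\log|b+y\omega|^2\dd\varpi(\omega)=\int_0^\infty\frac{\log\max(|b|^2,y^2t)}{(1+t)^2}\dd t=\log(|b|^2+y^2)
\]
for $b\in\mathbb C$ and $y\in\R$. Hence, for real $u$ and $y$,
\[
\log\E|g(u+\ii y)|^2=\log\Big(c^2\prod_l(|u-z_l|^2+y^2)\Big)=\int\log|R(u+y\omega)|\dd\varpi(\omega).
\]
If $u+\ii y=x+\zeta$, then $|u+y\omega-x|\le|\zeta|(1+|\omega|)$. Since $\varpi$ has a finite moment of order $3/2$, \eqref{eq:R} gives $\E|g(x+\zeta)|^2\le24e^{Cm|\zeta|^{3/2}}$.

Put $\gamma(\vartheta)=\cos\vartheta\,g(\sin\vartheta)$. For real $\vartheta$ and $|\zeta|\le1$ we obtain $\E|\gamma(\vartheta+\zeta)|^2\le Ce^{Cm|\zeta|^{3/2}}$. Cauchy's formula on the circle of radius $(k/m)^{2/3}$ now shows that
\[
\E|\gamma^{(k)}(\vartheta)|^2\le(C'm^{2/3}k^{1/3})^{2k},\qquad1\le k\le m,
\]
with $C'$ absolute. The same argument gives this bound, without expectation, for the derivatives of $F(\sin\vartheta)$. The sum
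\[
\sum_{k=1}^m(2C'm^{2/3}k^{1/3})^{-2k}\|\gamma^{(k)}\|^2_{L^2(-\pi/2,\pi/2)}
\]
has mean at most $\pi/3$. Fix an outcome for which it is at most $\pi/3$.

For $|x|\le\frac13$ and $\vartheta=3\pi x/2$, set
\[
\alpha(x)=F(\sin\vartheta)+\ii\operatorname{Re}\gamma(\vartheta),\qquad
\beta(x)=1-F(\sin\vartheta)+\ii\operatorname{Im}\gamma(\vartheta).
\]
Since $|\gamma|^2=2F(1-F)$, we have $|\alpha|^2+|\beta|^2=1$. At $\vartheta=\pm\pi/2$, the function $\gamma$ vanishes to order $m+1$ and $F(\sin\vartheta)-F(\pm1)$ to order $2m+2$. The extensions by constants are therefore $C^m$.
\end{proof}

\subsection{1-D Atoms}

\begin{lemma}\label{lem:atoms}
Let $b\in\{1,2,4,\dots\}$ and let $M\ge3b$ be an integer. There is an orthonormal set $\mathcal A(M,b)\subset\ell_2(\Z)$ of $M-2b$ sequences supported in $[0,M)$, whose span contains all sequences supported in $[2b,M-2b)$. Each atom $\psi$ has a center $c_\psi$ and a width $0<\delta_\psi\le1/(18b)$ with the following properties.

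1. The function $|\hat\psi|^2$ is the density of $c_\psi+Y$ modulo $1$, for a real random variable $Y$ with $\E Y=0$ and
\[
\E|Y|^k\le(Cm^{2/3}k^{1/3}\delta_\psi)^k,\qquad 1\le k\le m.
\]

2. For each $t>0$, the fraction of atoms with $\delta_\psi>t$ is at most $1/(Mt)$.

3. We have $\mathcal A(M,b)\subset\mathcal A(M,1)$, with the same centers and widths.
\end{lemma}
\begin{proof}
Let $a_*$ be the largest power of two with $3a_*\le M$, and let $a$ run over the powers of two in $[b,a_*]$. Pair each integer $t\in[2a/3,4a/3)$ with $t^*=t+M-2a$, and put
\[
p_t=\alpha e_t+\beta e_{t^*},\qquad q_t=\bar\beta e_t-\bar\alpha e_{t^*},
\]
where $\alpha$ and $\beta$ are evaluated at $t/a-1$. For $t\in[4a_*/3,M-4a_*/3)$ put $p_t=e_t$. The pairs and these middle points partition the integers in $[2b/3,M-2b/3)$, so all the vectors are orthonormal.

We group them in blocks, each indexed by $n\ge a$ consecutive integers.
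\begin{itemize}
\item For $a<a_*$, the block consists of $p_t$ for $t\in[2a/3,4a/3)$ and $q_t$ for $t\in[4a/3,8a/3)$. Here $n=2a$, and we use the frequencies $\xi=(l+\frac12)/n$, $0\le l<n$.
\item For $a=a_*$, the block consists of $p_t$ for $t\in[2a/3,M-4a/3)$. Here $n=M-2a$, and we use $\xi=l/n$, $0\le l<n$.
\end{itemize}
If $(u_t)$ is the block at scale $a$, its atoms are $\psi=n^{-1/2}\sum_te^{2\pi\ii\xi t}u_t$, with width $\delta_\psi=1/(18a)$. They form an orthonormal basis of the span of the block. Only the vectors $q_t$ with $t<4b/3$ are unused, which gives the claim about the span. The count $M-2b$ and property~3 follow from the construction. Since $M<6a_*$, at most $6a$ atoms have scale at most $a$. So at most $1/(3t)$ atoms have width greater than $t$, and property~2 follows from $M-2b\ge M/3$.

Substituting the definitions gives $\psi[t]=n^{-1/2}e^{2\pi\ii\xi t}v(t)$ for all $t\in\Z$. For $a<a_*$ we use $e^{2\pi\ii\xi n}=-1$ and find
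\[
v(t)=\alpha\Big(\frac ta-1\Big)\bar\beta\Big(\frac t{2a}-1\Big)
+e^{-2\pi\ii\xi(M-2a)}\,\bar\alpha\Big(\frac{t-M}{2a}+1\Big)\beta\Big(\frac{t-M}a+1\Big).
\]
For $a=a_*$ we find $v(t)=\alpha(t/a-1)\,\beta((t-M)/a+1)$. The factors vary on intervals with disjoint interiors. Lemma~\ref{lem:ramp} therefore gives $n^{-1/2}\|v^{(k)}\|_{L^2(\R)}\le(Cm^{2/3}k^{1/3}/a)^k$.

Let $Y_0\in[-\frac12,\frac12)$ have density $|\hat\psi(\xi+y)|^2$, and let $\Delta$ be the forward difference. We have $|y|\le|e^{2\pi\ii y}-1|$ on this interval. Also, both $\|\Delta u\|_{\ell_2(\Z)}$ and $\|\Delta u\|_{L^2(\R)}$ are at most $\|u'\|_{L^2(\R)}$. By Parseval's identity,
\[
\E Y_0^{2k}\le n^{-1}\|\Delta^kv\|^2_{\ell_2(\Z)}\le n^{-1}\|v^{(k)}\|_{L^2(\R)}^2 .
\]
Property~1 follows with $c_\psi=\xi+\E Y_0$ and $Y=Y_0-\E Y_0$.
\end{proof}

\subsection{Leakage of a Rank-One Atom}

Consider an outer product $\psi$ of $d$ such atoms, with center $c_\psi\in\R^d$ and widths $\delta_1,\dots,\delta_d$. Then $|\hat\psi|^2$ is the density of $c_\psi+Y$ modulo $\Z^d$, where $Y$ has independent coordinates as in Lemma~\ref{lem:atoms}. Write $v\delta=(v_i\delta_i)_i$. For a constant $C_0$, let $Z_\psi$ be the symmetric convex body with support function
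\[
h(v)=C_0L\|v\delta\|_{3/2}.
\]

\begin{lemma}\label{lem:leak}
There is an absolute choice of $C_0$ such that, for every convex body $Q$ and either sign,
\[
\int_{Q\ominus Z_\psi}\Pr(x\pm Y\notin Q)\dd x\le\epsilon\,|Q|\,G_Q(Z_\psi).
\]
\end{lemma}
\begin{proof}
The function $\phi(x)=1+\sum_{k\ge2}k^{k/3}x^k/k!$ satisfies $\phi(x)\le e^{Cx^{3/2}}$ for $x\ge0$. Indeed, for $x\le1$ it is at most $1+Cx^2$. For $x\ge1$ and $y=(2ex)^{3/2}$, its $k$-th term is at most $2^{-k}(y/k)^{2k/3}\le2^{-k}e^y$.

The number $\E\langle v,Y\rangle^m/m!$ is the coefficient of $z^m$ in $\prod_i\sum_{k=0}^m(zv_i)^k\E Y_i^k/k!$, and the linear terms vanish. For $v\ne0$ and $z=1/\|v\delta\|_{3/2}$ it follows that
\[
\E\langle v,Y\rangle^m\le m!\,z^{-m}\prod_i\phi\big(Cm^{2/3}z|v_i|\delta_i\big)\le\big(Cm\|v\delta\|_{3/2}\big)^m .
\]
Since $m\le3L$, we can choose $C_0$ so that the right side is at most $(h(v)/e)^m$. Then
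\begin{equation}\label{eq:tail}
\E\big(\pm\langle v,Y\rangle-h(v)\big)_+\le h(v)^{1-m}\,\E\langle v,Y\rangle^m\le\epsilon\,h(v).
\end{equation}

Fix $y\ne0$. Almost every $x\in Q$ has a unique representation $x=x'-ty$, where $t\ge0$ and $x'\in\partial Q$ has a normal $\nu$ with $\langle\nu,y\rangle>0$. In these coordinates the volume element is $\langle\nu,y\rangle\dd t$ times surface measure. If $x+y\notin Q$, then $t<1$. If $x+Z_\psi\subset Q$, then $t\langle\nu,y\rangle\ge h(\nu)$. The points with both properties thus have volume at most $\int_{\partial Q}(\langle\nu,y\rangle-h(\nu))_+$. Put $y=\pm Y$ and apply \eqref{eq:tail}.
\end{proof}

\subsection{Averaging over the Widths}

We use the following inequality for self-bounding functions \cite[Theorem 6.12]{blm}. Let $G\ge0$ be a function of independent variables. Suppose that there are functions $G^{(i)}$, not depending on the $i$-th variable, with $0\le G-G^{(i)}\le1$ and $\sum_i(G-G^{(i)})\le G$. Then
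\begin{equation}\label{eq:blm}
\E e^{zG}\le\exp\big((e^z-1)\E G\big)\qquad\text{for all real }z .
\end{equation}

\begin{lemma}\label{lem:width}
Let $K$ be a subband with $\Gamma=\Gamma(K)\le\frac12$. Let $\delta_1,\dots,\delta_d$ be independent, with $0<\delta_i\le\ell_i/(2L)$ and $\Pr(\delta_i>t)\le1/(N_it)$ for all $t>0$. Put $G_p=L|K|^{-1}\int_{\partial K}\|\nu\delta\|_p$. Then $G_{3/2}$ satisfies \eqref{eq:blm}, and $\E G_{3/2}\le10\Gamma$.
\end{lemma}
\begin{proof}
Let $1\le p\le\infty$, and obtain $G_p^{(i)}$ by setting $\delta_i=0$. For a vector $x$ with nonnegative entries, write $\|x\|_p=\sum_iy_ix_i$, where $y$ is nonnegative and has dual norm $1$. Deleting $x_i$ lowers the norm by at most $y_ix_i\le x_i$. Integration over $\partial K$ gives $\sum_i(G_p-G_p^{(i)})\le G_p$ and $0\le G_p-G_p^{(i)}\le2L\delta_i/\ell_i\le1$. So \eqref{eq:blm} holds for every $G_p$.

Let $Z$ be the convex hull of the points $\pm L\delta_ie_i$. Then $G_K(Z)=G_\infty$, and $f\in K\ominus Z$ exactly when $L\delta_i\le\rho_i(f)$ for all $i$. This event has probability at least $(1-L/H(f))_+$. By \eqref{eq:BM} and \eqref{eq:blm},
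\[
1-\Gamma\le\frac{\E|K\ominus Z|}{|K|}\le\E e^{-G_\infty}\le e^{-\E G_\infty/2}.
\]
Hence $\E G_\infty\le4\Gamma$.

Now fix $\nu$, and put $x_i=|\nu_i|\delta_i$, $s=s(\nu)$ and $n(t)=\#\{i:x_i>t\}$. We have $\E n(t)\le s/t$ and, by independence, $\E\binom{n(t)}2\le s^2/(2t^2)$. Since $n\le1_{n\ge1}+\binom n2$,
\[
\E\sum_i\min(x_i,s)^{3/2}=\int_0^s\tfrac32t^{1/2}\,\E n(t)\dd t\le3s^{3/2},\qquad
\E\sum_i(x_i-s)_+=\int_s^\infty\E n(t)\dd t\le\E\|x\|_\infty+\frac s2 .
\]
The triangle inequality and Jensen's inequality give $\E\|x\|_{3/2}\le\E\|x\|_\infty+3s$. Integrating over $\partial K$ and using Lemma~\ref{lem:size}, we obtain $\E G_{3/2}\le4\Gamma+6L\sigma\le10\Gamma$.
\end{proof}

\subsection{Selecting the Atoms}

Let $\theta$ be uniform on $\T^d$, and write $\psi_\theta[n]=e^{2\pi\ii\langle\theta,n\rangle}\psi[n]$. The same $\theta$ is used for all subbands. Fix a subband $K$ with $\Gamma=\Gamma(K)\le\frac12$. Since $\ell_i\le1$, there are powers of two $b_i\ge1$ with $L/\ell_i\le b_i<2L/\ell_i$. Lemma~\ref{lem:size} gives
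\begin{equation}\label{eq:b}
\sum_ib_i/N_i\le2\Gamma .
\end{equation}
We shall use product systems $\bigotimes_i\mathcal A(M_i,b_i)$ with $M_i\ge N_i$. The widths of a uniformly chosen atom of such a system satisfy the hypotheses of Lemma~\ref{lem:width}, and $g_\psi:=G_K(Z_\psi)$ equals $C_0G_{3/2}$.

\emph{The dictionary $\Psi^+$.} Take $M_i=N_i+4b_i$ and translate the $i$-th factor by $-2b_i$. The product system has $\prod_i(N_i+2b_i)\le|\cN|e^{4\Gamma}$ atoms, and its span contains $\ell_2(\cN)$. This remains true after modulation. Select $\psi$ if
\[
c_\psi+\theta\in K+Z_\psi+\Z^d ,
\]
and let $\Psi_K$ consist of the restrictions to $\cN$ of the selected $\psi_\theta$.

Let $x_K$ be a centered stationary field on $\Z^d$ with spectrum $1_K$. On $\cN$ it equals $\sum_\psi\langle x_K,\psi_\theta\rangle\psi_\theta$. By orthonormality, its mean squared error $\MSE_K$ in the span of $\Psi_K$ is at most the sum of $\int_K|\hat\psi_\theta|^2$ over the unselected atoms.

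By \eqref{eq:BM}, an atom is selected with probability at most $|K|e^{g_\psi}$. The point $c_\psi+\theta+Y$ is uniform on $\T^d$ and independent of $Y$. Hence the expected contribution of $\psi$ to the sum over unselected atoms is at most
\[
\int_K\Pr(x-Y\notin K+Z_\psi)\dd x\le\epsilon\,|K|\,e^{g_\psi}g_\psi ,
\]
where we used Lemma~\ref{lem:leak} with $Q=K+Z_\psi$, and then \eqref{eq:BM}. Since $e^g(1+g)\le e^{2g}$, summing over the atoms and applying Lemma~\ref{lem:width} gives
\[
\E_\theta\big(|\Psi_K|+\epsilon^{-1}\MSE_K\big)\le|\cN||K|\exp\big(4\Gamma+10(e^{2C_0}-1)\Gamma\big)\le|\cN||K|(1+C\Gamma).
\]
For a resolved band let $\Psi^+=\bigcup_j\Psi_{K_j}$. As $\bm B=\sum_j\bm T(1_{K_j})$, we have $\MSE(\Psi^+)\le\sum_j\MSE_{K_j}$. Thus \eqref{eq:outer} holds on average, and hence for some $\theta$.

\emph{The set $\Psi^-$.} From a subband with $\Gamma>\frac16$ we take no atoms, which loses $|\cN||K|\le6|\cN||K|\Gamma$. If $\Gamma\le\frac16$, then $3b_i\le N_i$ by \eqref{eq:b}, and we take $M_i=N_i$. The product system is supported in $\cN$ and has between $(1-4\Gamma)|\cN|$ and $|\cN|$ atoms. Select $\psi_\theta$ if
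\[
c_\psi+\theta\in(K\ominus Z_\psi)+\Z^d .
\]
By \eqref{eq:BM}, this has probability at least $|K|(1-g_\psi)$. By Lemma~\ref{lem:leak} with $Q=K$, the expected contribution of $\psi$ to the leakage is at most $\epsilon|K|g_\psi$. The average of $g_\psi$ over the atoms is at most $10C_0\Gamma$. So the expected number of selected atoms, minus $\epsilon^{-1}$ times their expected leakage, is at least
\[
|\cN||K|\big(1-(4+20C_0)\Gamma\big).
\]
All selected atoms belong to the single orthonormal system $\bigotimes_i\mathcal A(N_i,1)$, modulated by $\theta$. Different subbands select different atoms, because their interiors are disjoint. The union $\Psi^-$ is therefore orthonormal, and \eqref{eq:inner} holds for some $\theta$.

\section{Proof of Theorem~\ref{thm:conv}}\label{ap:conv}

We bound $\det\bm T(w)$ from below for a weight $w$ that equals $1$ on one side of $\partial\W$ and a small number $\eta$ on the other. To do so we move mass across the boundary, one coordinate at a time.

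\subsection{A Recursion for Determinants}

Let $w$ be bounded above and bounded away from zero. For $0\le i<d$, freeze $f_1,\dots,f_i$ and form the Toeplitz matrix of $w$ in the remaining variables, on the grid $N_{i+1}\times\dots\times N_d$. Let $\mathcal E_i(w)$ be its log-determinant, divided by $N_{i+1}\cdots N_d$ and integrated over the frozen variables. Thus $\mathcal E_0(w)=|\cN|^{-1}\log\det\bm T(w)$. Put $\mathcal E_d(w)=\int\log w$.

The integers $N_i,\lfloor N_i/2\rfloor,\lfloor N_i/4\rfloor,\dots,0$ cut $(0,N_i]$ into intervals $(n',n]$ with $n'=\lfloor n/2\rfloor$. For $u\in(0,1]$, let $n_i(u)$ be the right endpoint of the interval that contains $N_iu$. Then $n_i(u)\le2N_iu+1$.

\begin{lemma}\label{lem:rec}
Let $\eta>0$ and $1\le i\le d$. Let $w\ge\eta$, $w_u\ge\eta$ and $g_u\ge0$ be bounded and jointly measurable in $u\in(0,1]$ and $f\in\T^d$. Suppose that, on every line parallel to $e_i$,
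\[
\int_\T(w+g_u-w_u)\,q\dd f_i\ge0
\]
for every nonnegative trigonometric polynomial $q$ of degree at most $n_i(u)$. Then
\[
\mathcal E_{i-1}(w)\ge\int_0^1\Big(\mathcal E_i(w_u)-\frac2\eta\int_{\T^d}g_u\Big)\dd u .
\]
\end{lemma}
\begin{proof}
Freeze $f_1,\dots,f_{i-1}$, and let $\bm T_n(v)$ be the Toeplitz matrix of $v$ on the grid $n\times N_{i+1}\times\dots\times N_d$. Let $\mathcal L_n(v)$ be its log-determinant, divided by $N_{i+1}\cdots N_d$ and integrated over the frozen variables, with $\mathcal L_0=0$. Then $\mathcal L_{N_i}=N_i\mathcal E_{i-1}$.

The matrix $\bm T_n(v)$ is block Toeplitz, with a bounded and uniformly positive matrix symbol $\bm A(f_i)$. The matrix Szeg\H{o} theorem \cite{wm} states that $\det\bm T_n/\det\bm T_{n-1}$ decreases to $\exp\int_\T\log\det\bm A$. Hence $(\mathcal L_n-\mathcal L_{n'})(v)\ge(n-n')\mathcal E_i(v)$ for $n>n'$.

Take $n=n_i(u)$ and $n'=\lfloor n/2\rfloor$. The hypothesis, applied to $q=|\hat y|^2$ on each line, gives $\bm T_n(w+g_u)\succeq\bm T_n(w_u)$. The quotient $\det\bm T_n/\det\bm T_{n'}$ is the determinant of a Schur complement, so it is monotone in this order. Therefore
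\[
(\mathcal L_n-\mathcal L_{n'})(w+g_u)\ge(n-n')\,\mathcal E_i(w_u).
\]
Next, $\mathcal L_{n'}(w+g_u)\ge\mathcal L_{n'}(w)$. Concavity of $\log\det$ and $\bm T_n(w)\succeq\eta\bm I$ give $\mathcal L_n(w+g_u)\le\mathcal L_n(w)+n\eta^{-1}\int g_u$. Since $n\le2(n-n')$, we conclude that
\[
\frac{(\mathcal L_n-\mathcal L_{n'})(w)}{n-n'}\ge\mathcal E_i(w_u)-\frac2\eta\int g_u .
\]
The integral of the left side over $u$ telescopes to $\mathcal L_{N_i}(w)/N_i$.
\end{proof}

\subsection{Extrapolation along a Line}

\begin{lemma}\label{lem:extra}
For each $\kappa\in(0,1]$ there are $c_1,\eta_1\in(0,1)$ with the following property. Let $0<\eta\le\eta_1$. Let $A$ and $S$ be intervals with lengths in $[\kappa r,r]$, contained in an interval $Q$ of length $3r\le1$. Let $n\ge1$ be an integer with $nr\le c_1\log(1/\eta)$. Then there is a function $g\ge0$ on $\T$ with $\int g\le\eta r$ such that
\[
\int_Aq\le\eta^{-1/4}\int_Sq+\int_\T gq
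\]
for every nonnegative trigonometric polynomial $q$ of degree at most $n$. The function $g$ is bounded by $1$ and depends measurably on the data.
\end{lemma}
\begin{proof}
Let $k\ge1$. Interpolate $q$ by an algebraic polynomial at the nodes $x_0+l|S|/k$, $0\le l<k$, where $x_0$ lies in the first of $k$ equal parts of $S$. On $Q$, the Lagrange basis polynomials are bounded in modulus by
\[
\frac{(3k/\kappa)^{k-1}}{l!\,(k-1-l)!}\le(6e/\kappa)^k .
\]
The remainder is at most $(3er/k)^k\sup_Q|q^{(k)}|$. Averaging over $x_0$ and integrating over $A$ gives
\[
\int_Aq\le\frac k\kappa\Big(\frac{6e}\kappa\Big)^k\int_Sq+r\Big(\frac{3er}k\Big)^k\sup_Q|q^{(k)}| .
\]
M.~Riesz's interpolation formula \cite[Chapter X, \S3]{zyg} writes $q'$ as a finite linear combination of translates of $q$. The shifts and coefficients depend only on $n$, and the absolute values of the coefficients sum to $2\pi n$. Iterating it and using $q\ge0$, we get
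\[
\sup_Q|q^{(k)}|\le\frac1{3r}\int_Q|q^{(k)}|+\int_Q|q^{(k+1)}|\le\int_\T g_0\,q .
\]
Here $g_0$ is a positive combination of translates of $1_Q$, independent of $q$, with $\int g_0=(2\pi n)^k(1+6\pi nr)$. Put $g=r(3er/k)^kg_0$.

Choose $k=\lfloor2c_2\log(1/\eta)\rfloor$, where $c_2=1/(8\log(12e/\kappa^2))$. The coefficient of $\int_Sq$ is then at most $(12e/\kappa^2)^k\le\eta^{-1/4}$. For small $\eta$ we have $k\ge c_2\log(1/\eta)$. Take $c_1=c_2e^{-2/c_2}/(6\pi e)$. Then, for small $\eta$,
\[
\int g=r(1+6\pi nr)\Big(\frac{6\pi enr}k\Big)^k\le r\big(1+\log(1/\eta)\big)\eta^2\le\eta r .
\]
Finally, $\sup g\le(3r)^{-1}\int g\le1$, and measurability follows from the formula for $g$.
\end{proof}

\subsection{Pairs of Intervals across the Boundary}

We next choose where to move mass. The main requirement is that no point be used, on average, by more than two coordinate directions.

\begin{lemma}\label{lem:pairs}
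Let the band be $\kappa$-separated, let $0<a\le L$, and let $U_1,\dots,U_d$ be independent and uniform on $(0,1]$. There are random sets $I_i\subset\W$ and $O_i\subset\T^d\setminus\W$, depending measurably on $U_i$ alone, with the following properties.

1. On each line parallel to $e_i$, the sets $I_i$ and $O_i$ are the unions of the inner and outer members of at most $2J$ pairs of intervals. The members of a pair have lengths $r$ and $\kappa r$, respectively, and lie in an interval of length $3r$, where $r\le\min\{\frac13,a/(N_iU_i)\}$. Each point lies in at most two inner intervals and at most one outer interval. In particular, $\kappa|I_i|\le|O_i|\le2|I_i|$.

2. For every $f$ we have $\sum_i\Pr(f\in I_i\cup O_i)\le2$.

3. The number $\Theta=\sum_i\E|I_i|$ satisfies $|\cN|\,\Theta\ge aD/(16L)$.
\end{lemma}
\begin{proof}
We treat one subband $K$. Its intervals will lie in $K^\kappa$, so separation allows us to take the union over all subbands.

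Each $\rho_i$ is concave, and $(\sum_i1/y_i)^{-1}$ is concave and increasing in $y_1,\dots,y_d>0$. Thus the function $H$ of Appendix~\ref{ap:size} is positive and concave on the interior of $K$. By the Brunn--Minkowski inequality, $V(t)=|\{H\ge t\}|/|K|$ is log-concave on $[0,\infty)$. It is left-continuous, and $V(0)=1$. Put
\[
t_0=\max\{t:V(t)\ge\tfrac12\}>0,\qquad t=\min(2a,t_0),\qquad K'=\{H\ge t\},\qquad\chi=\frac1{|K|}\int_{K'}\frac tH .
\]
We claim that
\begin{equation}\label{eq:chi}
\chi\ge a\Gamma(K)/(8L).
\end{equation}
Note that $\chi\ge\frac12(V(t)-V(2t))$, and that $V(2t)\le V(t')^{2t/t'}$ for $0<t'\le2t$. If $t=t_0$, letting $t'\downarrow t$ gives $V(2t)\le\frac14$, so $\chi\ge\frac18$. If $t=2a<t_0$, then $\chi\ge\frac12V(t)(1-V(t))\ge\frac14(1-V(t))$. In that case
\[
\frac aL\,\Gamma(K)\le\frac1{|K|}\int_K\min\Big(1,\frac tH\Big)=\chi+1-V(t)\le5\chi .
\]
This proves \eqref{eq:chi}.

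Consider a chord of length $\ell$ that is parallel to $e_i$ and meets the interior of $K$, and put
\[
r=\min\Big\{\frac t{2N_iU_i},\frac\ell3\Big\}.
\]
At each end of the chord we form a pair. Its inner interval consists of the points of the chord whose distance from that end is in $[r,2r]$. Its outer interval consists of the points of the line beyond that end, at a distance in $(0,\kappa r]$. We keep the pair if its inner interval meets $K'$. Property~1 is then clear.

Suppose that $f\in I_i$. Since $H$ is concave and positive at distances in $(0,3r)$ from the end, it varies by a factor of at most $2$ on the inner interval. Hence $H(f)\ge t/2$. Also $\rho_i(f)\le2r$, which forces $U_i\le t/(N_i\rho_i(f))$. So $\sum_i\Pr(f\in I_i)$ is either zero or at most $t/H(f)\le2$.

For $f\in K^\kappa\setminus K$, fix $v\ne0$ with $h_K(v)\le\langle v,f\rangle$. If $f\in O_i$, there is $x\in K'$ such that $f-x$ is parallel to $e_i$ and has length at most $3r$. By \eqref{eq:support},
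\[
t\,s(v)\le\langle v,f-x\rangle\le3r|v_i|\le\frac{3t|v_i|}{2N_iU_i}.
\]
Thus $\Pr(f\in O_i)\le3|v_i|/(2N_is(v))$, and these bounds sum to $\frac32$. Property~2 follows.

Finally let $f\in K'$ and $\rho=\rho_i(f)$. Then $t/(N_i\rho)\le1$ and $\rho\le\ell/2$. If $t/(2N_i\rho)\le U_i\le t/(N_i\rho)$, then $\rho/2\le r\le\rho$. So $f$ lies in the inner interval at the nearer end, and that pair is kept. Therefore $\sum_i\Pr(f\in I_i)\ge t/(2H(f))$ on $K'$. The contribution of $K$ to $\Theta$ is at least $|K|\chi/2$, and \eqref{eq:chi} gives property~3.
\end{proof}

\subsection{Completion of the Proof}

Let $\eta=\sqrt\epsilon$ and $a=\frac13c_1\log(1/\eta)$. We assume that $\epsilon$ is small in terms of $\kappa$ only. In particular, $\eta\le\min(\eta_1,1/e)$, $a\ge1$ and $c_1/12\le a/L\le1$. Take the sets of Lemma~\ref{lem:pairs}. Every pair in direction $i$ satisfies
\[
n_i(U_i)\,r\le(2N_iU_i+1)\,r\le2a+1\le c_1\log(1/\eta).
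\]

Let $E$ be either $\W$ or $\T^d\setminus\W$. Of the two sets $I_i$ and $O_i$, call $S_i$ the one contained in $E$ and $A_i$ the other. Apply Lemma~\ref{lem:extra} to each pair, multiply by $\eta^{1/2}$, and add over the pairs on each line. This gives a bounded measurable function $g_i\ge0$ such that, on each line parallel to $e_i$,
\begin{equation}\label{eq:move}
\eta^{1/2}\int_{A_i}q\le2\eta^{1/4}\int_{S_i}q+\int g_i\,q
\end{equation}
for all trigonometric polynomials $q\ge0$ of degree at most $n_i(U_i)$. Moreover $\int_{\T^d}g_i\le2\eta^{3/2}|I_i|$.

Define
\[
w_0=\eta+(1-\eta)1_E,\qquad
X_i=2\eta^{1/4}\sum_{l\le i}1_{S_l},\qquad
w_i=w_0+\eta^{1/2}\sum_{l\le i}1_{A_l}-\min(X_i,\tfrac12).
\]
Then $w_i\ge\eta$. Put $\tilde g_i=g_i+(X_i-\frac12)_+-(X_{i-1}-\frac12)_+\ge0$. We have
\[
w_{i-1}+\tilde g_i-w_i=g_i+2\eta^{1/4}1_{S_i}-\eta^{1/2}1_{A_i}.
\]
By \eqref{eq:move}, Lemma~\ref{lem:rec} applies to $w_{i-1}$ conditionally on $U_1,\dots,U_{i-1}$, with $u=U_i$. Using it for $i=1,\dots,d$ yields
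\begin{equation}\label{eq:chain}
\mathcal E_0(w_0)\ge\E\int\log w_d-4\eta^{1/2}\Theta-\frac2\eta\,\E\int(X_d-\tfrac12)_+ .
\end{equation}

Let $p_A(f)=\sum_i\Pr(f\in A_i)$ and $p_S(f)=\sum_i\Pr(f\in S_i)$. By Lemma~\ref{lem:pairs}, both are at most $2$, while $\int p_A\ge\kappa\Theta$ and $\int p_S\le2\Theta$.

A point outside $E$ lies in some $A_i$ with probability at least $1-e^{-p_A}\ge p_A/3$, and then $w_d/w_0\ge\eta^{-1/2}$. Otherwise $w_d=w_0$ there. On $E$ we have $\log(w_d/w_0)\ge-2X_d$. Hence
\[
\E\int\log w_d\ge\int\log w_0+\frac\kappa6\,\Theta\log\frac1\eta-8\eta^{1/4}\Theta .
\]
For the last term of \eqref{eq:chain}, let $R=\sum_i1_{S_i}(f)$. This is a sum of independent Bernoulli variables with mean $p_S\le2$, so
\[
\E R^8\le8!\,(\E e^R-1)\le8!\,\big(e^{(e-1)p_S}-1\big)\le Cp_S .
\]
Since $(X_d-\frac12)_+\le(2X_d)^8=4^8\eta^2R^8$, that term is at most $C\eta\Theta$ in absolute value. For small $\epsilon$ we conclude that
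\[
\frac1{|\cN|}\log\det\bm T(w_0)\ge\int\log w_0+\frac\kappa7\,\Theta\log\frac1\eta .
\]

Let $\mu_p\in[0,1]$ be the eigenvalues of $\bm T(1_E)$. The eigenvalues of $\bm T(w_0)$ are $\eta+(1-\eta)\mu_p$, and $\int\log w_0=(1-|E|)\log\eta$. Using $\log(1/\eta)\ge1$ and property~3 of Lemma~\ref{lem:pairs}, we obtain
\[
\sum_p\min\Big(1,\frac{\mu_p}\eta\Big)\ge\sum_p\frac{\log\big(1+(\eta^{-1}-1)\mu_p\big)}{\log(1/\eta)}
\ge|\cN||E|+\frac\kappa7|\cN|\,\Theta\ge|\cN||E|+c'_\kappa D,
\]
where $c'_\kappa=\kappa c_1/1344$. Now apply \eqref{eq:fan} with $t=\sqrt\epsilon$. The choice $E=\W$ and $\bm P=\bm P_\Psi$ gives the first inequality of the theorem. The choice $E=\T^d\setminus\W$ and $\bm P=\bm I-\bm P_\Psi$ gives the second.

\section{Proof of Corollary~\ref{cor:high}}\label{ap:high}

The band is $\frac12$-separated and $D=\tau\Gamma(K)$. If $n_-/\tau\to1$, then $\Gamma(K)\to0$ by part~2 of Theorem~\ref{thm:main}. If $\Gamma(K)\to0$, the band is eventually resolved, and the two parts together give $n_\pm/\tau\to1$.

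For a uniform point of a cube of side $W$, the distances to the $d$ pairs of opposite facets are $WV_1/2,\dots,WV_d/2$, where the $V_l$ are independent and uniform on $(0,1)$.

In the axis-parallel case $\rho_i=WV_i/2$. Put $x=2L/(NW)$ and $\zeta_i=\min(1,x/V_i)$. Then $\Gamma(K)=\E\min(1,\sum_i\zeta_i)$ and $\E\zeta_i=\varphi(x)$. Since $1-\prod_i(1-\zeta_i)\le\min(1,\sum_i\zeta_i)$,
\[
1-e^{-d\varphi(x)}\le\Gamma(K)\le d\varphi(x).
\]
If $dx>1$, then $d\varphi(x)\ge1$. If $dx\le1$, then $d\varphi(x)=dx\log d+\varphi(dx)$. As $d\to\infty$, it follows that $\Gamma(K)\to0$ exactly when $dx\log d\to0$.

In the rotated case $\rho_i=\frac12\sqrt d\,W\min_lV_l$ for every $i$. Put $x=2Ld^{3/2}/(NW)$ and $X=d\min_lV_l$. Then $\Gamma(K)=\E\min(1,x/X)$. We have $\Pr(X\le u)\le u$ and $\E X\le1$, so
\[
\tfrac12\min(1,x/2)\le\Gamma(K)\le\varphi(x).
\]
Thus $\Gamma(K)\to0$ exactly when $x\to0$.

\end{document}
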